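\documentclass[preprintnumbers,amsmath,amssymb]{revtex4}
\usepackage{latexsym,amssymb,amsfonts,amsmath,theorem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}\,}
\def\hel{\mathsf{h}}
\def\Proof{\noindent\textbf{Proof}\newline}

\begin{document}

\title{\bf About the spin glass limit of the Hopfield neural networks.\\ The $N^2$ threshold for the Boltzmann states}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Barra and Guerra remarked that a Hopfield network of fixed size $N$ turns into a Sherrington-Kirkpatrick spin glass when the number $p$ of patterns diverges. In this paper we determine how far this remains true, for the Boltzmann states, when $N$ diverges too. We work in zero field, with Gaussian or binary patterns and with $p$ at least proportional to $N$. The rescaled inverse temperature $\beta\sqrt{p/N}$ lies in an arbitrary compact subset of $(0,\infty)$, so that the glassy phase is included. We prove that the two disorders can be coupled so as to make the states close in total variation if and only if $p\gg N^2$. For $p\ll N^2$ the states are asymptotically singular under every coupling. For $s=o(N)$ real replicas the threshold is $sN^2$, which is below the scale $N^3$ needed to couple the interaction matrices themselves. For Gaussian patterns and $p/N$ large enough, the centered extensive free energies of the two models can be coupled within $O(N/\sqrt p)$ in mean square norm.
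\end{abstract}

\maketitle

\section{Introduction}

Since the works of Hopfield \cite{hopfield} and of Amit, Gutfreund and Sompolinsky \cite{ags}, the Sherrington-Kirkpatrick (SK) model has been the main guide to neural networks at high storage. For Gaussian patterns, Barra and Guerra \cite{BG} proved in part of the ergodic region that the partition function has log-normal fluctuations and the overlaps have Gaussian ones, as in the spin glass \cite{ALR,CN}. The free energy and its fluctuations are now known in the whole ergodic region \cite{tala,BGGT,CL}, and very recent works treat the free energy density at all temperatures \cite{CCM,ABCHIM,BD}.

After Remark 1 of \cite{BG} a stronger link between the two models is pointed out. If $N$ is fixed and $p\to\infty$, with $\beta\sqrt{p/N}$ constant, then the network converges in distribution to the SK model. It is natural to ask how many patterns this takes when $N$ is large. The best answer we know of comes from random matrices: a centered and rescaled Wishart matrix is close in total variation to a Gaussian symmetric matrix exactly when $p\gg N^3$ \cite{JL,BDER} (see \cite{BuG,RR,CW} for extensions). In that range the two systems can be made identical with high probability.

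However, this leaves open what happens to the Boltzmann states in the whole range between $p\sim N$ and $p\sim N^3$. They might agree although the matrices do not. The general bound of the distance between two Ising states by the Frobenius distance between their matrices loses a factor $N$ (see \cite{DKY}), and the functional inequalities available at high temperature cannot be used in the glassy phase.

In this paper we show that, in zero field and at every fixed positive value of $\beta\sqrt{p/N}$, the threshold for the states is $p\sim N^2$, both for Gaussian and for binary patterns. Our lower bound says that for $N\lesssim p\ll N^3$, with high probability, the Hellinger affinity of the two states is at most $\exp(-cN^2/p)$. This holds whatever the coupling of the disorders, and for any bounded choice of the inverse temperature of the spin glass. We then construct couplings which attain the threshold.

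Some of the tools are borrowed. Signed triangles are the statistic used in \cite{BDER} to tell the two matrix ensembles apart. The decomposition of an Ising state into product states is the Hubbard-Stratonovich transformation, in the form of \cite{BB}. Gauge transformations are classical \cite{nishi}, and their combination with the Brascamp-Lieb inequality for the disorder appears, for the SK model, in Aronow and Lopatto \cite{AL}. Here we extend that argument to Hamiltonians with a convex quadratic dependence on the disorder, and we bring the network to this form through the decomposition of Bartlett \cite{bartlett}. The Fourier argument for binary patterns is of the type used in discrepancy theory \cite{FS}.

The paper is organized as follows. Section \ref{model} defines the models. Section \ref{role} introduces the affinity and a triangular representation of the network. The main results are stated in section \ref{main}. The lower bound is proved in section \ref{lower}, and the couplings are constructed in sections \ref{gauss} and \ref{digital}. Section \ref{concl} contains conclusions and open questions.

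\section{Definition of the models}\label{model}

Let $\sigma\in\{-1,1\}^N$. For a symmetric $N\times N$ matrix $M$ with zero diagonal we define the partition function and the Boltzmann state
\be
Z(M)=\sum_\sigma e^{\frac12\sigma\cdot M\sigma},\qquad \omega_M(\sigma)=Z(M)^{-1}e^{\frac12\sigma\cdot M\sigma}.
\ee
The patterns form an $N\times p$ matrix $\xi$ with rows $\xi_i\in\R^p$. Its entries $\xi_i^\mu$ are independent. They are either all unit Gaussians ({\itshape analogical} patterns) or all symmetric signs ({\itshape digital} patterns). The Hamiltonian of \cite{BG} is $H_N=-N^{-1}\sum_{i<j}(\xi_i\cdot\xi_j)\sigma_i\sigma_j$. Its state at inverse temperature $\beta$ is $\omega_{bW}$, where
\be
W_{ij}=\frac{\xi_i\cdot\xi_j}{\sqrt{Np}}\quad(i\neq j),\qquad W_{ii}=0,\qquad b=\beta\sqrt{\frac pN}.
\ee
The SK state at inverse temperature $b'$ is $\omega_{b'J}$. Here $J_{ii}=0$ and $J_{ij}=J_{ji}=g_{ij}/\sqrt N$ for $i>j$, with independent unit Gaussians $g_{ij}$. A {\itshape coupling} is any joint law of $(\xi,J)$ with these marginals, and $\E$, $\PP$ refer to it.

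We fix arbitrary positive numbers $\alpha_0$ and $b_0\le b_1$. We always assume that the deterministic parameters $p,b,b'$, which may depend on $N$, satisfy
\be\label{standing}
p\ge\alpha_0N,\qquad b_0\le b\le b_1,\qquad 0\le b'\le b_1 .
\ee
This includes the high storage regime $p/N\to\alpha>0$ at any fixed $\beta>0$. The positive constants $c,C$ depend only on $\alpha_0,b_0,b_1$ and may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

We will use the following standard estimates \cite[Sections 4.4 and 4.6]{vershynin}. For $u\ge0$, each of the bounds
\be\label{norms}
\|\xi\xi^T-pI\|\le C\big(\sqrt p\,(\sqrt N+u)+(\sqrt N+u)^2\big),\qquad \|J\|\le C(1+u/\sqrt N)
\ee
holds with probability at least $1-4e^{-u^2}$. In particular $\E\|W\|+\E\|J\|\le C$.

\section{The role of the affinity and the triangular representation}\label{role}

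For two states $\omega,\omega'$ we put
\be
\Lambda(\omega,\omega')=-\ln\sum_\sigma\sqrt{\omega(\sigma)\omega'(\sigma)},\qquad \hel(\omega,\omega')=\big(1-e^{-\Lambda(\omega,\omega')}\big)^{1/2}.
\ee
The number $e^{-\Lambda}$ is the affinity. The Hellinger distance $\hel$ is a metric, and $\hel\le\min(1,\sqrt\Lambda)$. Since the affinity factorizes over replicas, the usual comparison with the total variation distance gives
\be\label{tv}
1-e^{-s\Lambda}\le d_{TV}(\omega^{\otimes s},\omega'^{\otimes s})\le(1-e^{-2s\Lambda})^{1/2}\le\sqrt{2s}\;\hel .
\ee
The affinity can be expressed through thermal fluctuations.

\begin{proposition}\label{interp}
Let $\omega_t\propto\omega_0e^{tD}$ for $0\le t\le1$, where $D$ is a function of $\sigma$, and let $\Lambda=\Lambda(\omega_0,\omega_1)$. Then
\be\label{Lvar}
\Lambda=\frac12\ln\omega_0(e^D)-\ln\omega_0(e^{D/2})=\frac12\int_0^1\min(t,1-t)\,\Var_{\omega_t}(D)\,dt .
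\ee
Moreover, for every set $\mathcal S$ of configurations,
\be\label{holder}
\omega_t(\mathcal S)\le e^{2\Lambda}\,\omega_0(\mathcal S)^{1-t}\,\omega_1(\mathcal S)^t .
\ee
\end{proposition}
\Proof
Let $\phi(t)=\ln\omega_0(e^{tD})$, so that $\phi(0)=0$ and $\phi''(t)=\Var_{\omega_t}(D)$. The function $\Lambda_t=t\phi(1)-\phi(t)$ satisfies $\omega_t=e^{\Lambda_t}\omega_0^{1-t}\omega_1^t$. Hence $\Lambda=\Lambda_{1/2}$, and (\ref{Lvar}) follows by integration by parts. Since $\Lambda_t$ is concave and vanishes at $t=0,1$, we have $\Lambda_t\le2\Lambda$. The H\"older inequality now gives (\ref{holder}). $\Box$

\medskip
Next we write the network as a perturbed spin glass. For an array $X=(X_{ij})_{i>j}$ and a vector $d\in\R^N$ we define
\be\label{Phi}
x_j(X,\sigma)=\sigma_j\sum_{i>j}X_{ij}\sigma_i,\qquad \Phi(X,d;\sigma)=d\cdot x+\frac\epsilon2|x|^2,\qquad\epsilon=\sqrt{\frac Np}.
\ee
Notice that $\beta=b\epsilon$ and $\frac12\sigma\cdot J\sigma=\sum_jx_j(J,\sigma)$.

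For $p\ge N$, the Gram-Schmidt procedure gives $\xi_i=\sum_{j\le i}L_{ij}e_j$ with $L_{ii}\ge0$. The vectors $e_j$ are orthonormal and $e_j$ depends only on $\xi_1,\dots,\xi_j$. (If $L_{jj}=0$, we choose $e_j$ by a fixed rule.) We regard $L$ as a lower triangular matrix and set
\be\label{Xd}
X_{ij}=L_{ij}/\sqrt N\quad(i>j),\qquad d_j=L_{jj}/\sqrt p .
\ee

\begin{proposition}\label{triang}
For $p\ge N$, with the definitions (\ref{Xd}),
\be\label{repr}
\frac12\sigma\cdot W\sigma=\Phi(X,d;\sigma)-\frac\epsilon2\|X\|_F^2 .
\ee
For analogical patterns all the variables in (\ref{Xd}) are independent, $\sqrt NX_{ij}$ is a unit Gaussian, and $p\,d_j^2$ is a $\chi^2$ variable with $p-j+1$ degrees of freedom.
\end{proposition}
\Proof
We have $\xi\xi^T=LL^T$, so that $\sigma\cdot\xi\xi^T\sigma=\sum_j(\sqrt p\,d_j+\sqrt Nx_j)^2$. Subtracting the trace $p|d|^2+N\|X\|_F^2$ and dividing by $2\sqrt{Np}$ we get (\ref{repr}). The last statement is Bartlett's decomposition \cite{bartlett}. It follows by conditioning on $\xi_1,\dots,\xi_{i-1}$ and using the rotation invariance of $\xi_i$. $\Box$

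\section{The main results}\label{main}

All statements are under the assumptions (\ref{standing}). We begin with the lower bound.

\begin{theorem}\label{thlower}
For analogical or digital patterns, and for every coupling of $\xi$ and $J$,
\be
\PP\Big(\Lambda(\omega_{bW},\omega_{b'J})\ge c\,\frac{N^2}p\Big)\ge1-C\frac p{N^3}.
\ee
\end{theorem}

The next two Theorems go in the opposite direction.

\begin{theorem}\label{thgauss}
For analogical patterns there is a coupling, not depending on $b$, such that
\be\label{upperL}
\E\,\Lambda(\omega_{bW},\omega_{bJ})\le C\frac{N^2}p .
\ee
If $p\ge\max(1,4b^2)N$, the same coupling satisfies
\be\label{upperF}
\Var\big(\ln Z(bW)-\ln Z(bJ)\big)\le C\frac{N^2}p .
\ee
\end{theorem}

\begin{theorem}\label{thdigital}
For digital patterns there is a coupling such that
\be
\E\,\hel(\omega_{bW},\omega_{bJ})\le C\Big(\frac N{\sqrt p}+e^{-cN}\Big).
\ee
\end{theorem}

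\begin{corollary}\label{threshold}
For analogical or digital patterns, let
$$\mathcal D_{N,s}=\inf\E\,d_{TV}\big(\omega_{bW}^{\otimes s},\omega_{b'J}^{\otimes s}\big),$$
where the infimum is over all couplings and all $b'\in[0,b_1]$. Let $N\to\infty$ with $1\le s=o(N)$. Then $\mathcal D_{N,s}\to0$ if and only if $p/(sN^2)\to\infty$, and in that case one can take $b'=b$. If $p/(sN^2)\to0$, then $\mathcal D_{N,s}\to1$.
\end{corollary}
\Proof
By (\ref{tv}) and the three Theorems,
$$\big(1-Cp/N^3\big)\big(1-e^{-csN^2/p}\big)\le\mathcal D_{N,s}\le C\sqrt s\,\big(N/\sqrt p+e^{-cN}\big).$$
Along any subsequence where $p/(sN^2)$ is bounded we have $p/N^3\to0$. All the claims follow. $\Box$

\begin{remark}
In the regime of \cite{BG}, the rescaled overlaps of the neurons have the same limit law as those of the SK model at $b'=\sqrt\alpha\beta/(1-\beta)$. Theorem \ref{thlower} shows that this agreement does not extend to the states. For every finite $\alpha>0$ and every $\beta>0$, their affinity is exponentially small in $N$ with high probability.
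\end{remark}

\begin{remark}
Under the hypotheses of (\ref{upperF}), any limit law for the centered SK free energy on a scale much larger than $N/\sqrt p$ holds for the analogical network as well. For fixed $b>1$, the preprint \cite{OAI} gives a limit law on the scale $N^{1/6}$. Granting that result, which is not used elsewhere in this paper, the same law holds for the network when $p\gg N^{5/3}$.
\end{remark}

\section{Triangles, local fields and the lower bound}\label{lower}

In this section $A=bW$, $B=b'J$ and $\tau=N^{3/2}/\sqrt p$. By (\ref{norms}) there is a constant $K\ge1$ such that the events
$$\mathcal E_A=\{\|A\|\le K,\ \|\xi\|^2\le Kp\},\qquad\mathcal E_B=\{\|B\|\le K\}$$
have probability at least $1-4e^{-N}$. We may assume that $\tau$ exceeds a large constant, since otherwise Theorem \ref{thlower} is empty for large $C$. Then $N\ge\sqrt{\alpha_0}\,\tau$ is large too.

We need three Lemmas. The first separates the matrices. The second shows that a difference between matrices is felt by the states on all sites where the local field is not large. The third shows that few sites have large fields.

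\begin{lemma}\label{triangles}
With probability at least $1-C/\tau^2$ we have $\tr A^3-\tr B^3\ge b^3\tau/2$.
\end{lemma}
\Proof
For distinct $i,j,k$ let $T_{ijk}=(\xi_i\cdot\xi_j)(\xi_j\cdot\xi_k)(\xi_k\cdot\xi_i)$. Then
$$\E(T_{ijk}\,|\,\xi_i,\xi_j)=(\xi_i\cdot\xi_j)^2,\qquad\E(T_{ijk}\,|\,\xi_i)=|\xi_i|^2,\qquad\E T_{ijk}=p,$$
and $\E T_{ijk}^2\le\E(\xi_i\cdot\xi_j)^6\le Cp^3$. Hence two triangles with three, two or one common vertices have covariance at most $Cp^3$, $Cp^2$ or $Cp$ respectively. Disjoint triangles are independent. Therefore
$$\E\,\tr W^3=\Big(1-\frac1N\Big)\Big(1-\frac2N\Big)\tau,\qquad\Var(\tr W^3)\le C\,\frac{N^3p^3+N^4p^2+N^5p}{N^3p^3}\le C.$$
On the other hand $\tr J^3$ is centered, with variance at most $6$. We conclude by applying the Chebyshev inequality to each trace. $\Box$

\begin{lemma}\label{curvature}
Let $M$ and $\Delta$ be symmetric with zero diagonal, and let $\|M\|\le K$. Put $w_i(\sigma)=e^{-2|(M\sigma)_i|}$. Then
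\be
\Var_{\omega_M}\Big(\frac12\sigma\cdot\Delta\sigma\Big)\ge e^{-8(K+1)}\,\omega_M\Big(\sum_{i<j}\Delta_{ij}^2w_iw_j\Big).
\ee
\end{lemma}
\Proof
The matrix $\tilde M=M+(K+1)I$ is positive definite. Draw $\sigma$ from $\omega_M$ and let $y=\tilde M\sigma+\tilde M^{1/2}z$, with $z$ an independent standard Gaussian vector. The conditional law of $\sigma$ given $y$ is proportional to
$$\exp\Big(\frac12\sigma\cdot\tilde M\sigma-\frac12(y-\tilde M\sigma)\cdot\tilde M^{-1}(y-\tilde M\sigma)\Big),$$
hence to $e^{y\cdot\sigma}$. So, given $y$, the spins are independent, with variances $\cosh^{-2}y_i\ge e^{-2|y_i|}$.

Expand $\sum_{i<j}\Delta_{ij}\sigma_i\sigma_j$ in the centered variables $\sigma_i-\tanh y_i$. Distinct monomials are orthogonal, and the terms of degree two show that the conditional variance is at least $\sum_{i<j}\Delta_{ij}^2e^{-2|y_i|-2|y_j|}$. The total variance dominates the average of this quantity. Finally, the average of $|y_i|$ over $z$ is at most $|(M\sigma)_i|+2(K+1)$, and the Jensen inequality gives the result. $\Box$

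\medskip
We call $\sigma$ {\itshape $n$-regular} for $M$ if there is a set $S$ of at most $n$ sites such that
\be
\sum_{i\notin S}e^{4|(M\sigma)_i|}\le C_*N .
\ee

\begin{lemma}\label{fields}
The constant $C_*$ can be chosen so that, for $M=A$ or $M=B$ and every integer $n\ge1$,
$$\PP\big(\mathcal E_M\cap\{\omega_M(\sigma\text{ is not $n$-regular for }M)>e^{-n}\}\big)\le e^{-n}.$$
\end{lemma}
\Proof
Fix a set $S$ of $k$ sites. Let $Z'$ and $\omega'$ be the partition function and the state of the system with these sites removed, and let $f_i=\sum_{j\notin S}M_{ij}\sigma_j$ for $i\in S$. The Jensen inequality in the spins of $S$ gives $Z(M)\ge2^kZ'$. On $\mathcal E_M$ the interaction inside $S$ is at most $Kk/2$, and $\sum_{i\in S}|(M\sigma)_i-f_i|\le Kk$. Therefore on $\mathcal E_M$
$$\omega_M\Big(e^{8\sum_{i\in S}|(M\sigma)_i|}\Big)\le e^{9Kk}\,\omega'\Big(e^{9\sum_{i\in S}|f_i|}\Big).$$

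Condition on the disorder of the reduced system and fix its spins. The variables $f_i$ are then independent and satisfy $\E e^{\lambda f_i}\le e^{\lambda^2b_1^2K/2}$ for real $\lambda$. For $M=B$ this is clear. For $M=A$ we have $f_i=b\,\xi_i\cdot\sum_{j\notin S}\sigma_j\xi_j/\sqrt{Np}$, and the bound holds whenever the matrix $(\xi_j)_{j\notin S}$ has squared norm at most $Kp$. This event contains $\mathcal E_A$ and depends only on the reduced system. Thus, for a constant $C_1$,
$$\E\Big[1_{\mathcal E_M}\,\omega_M\Big(e^{8\sum_{i\in S}|(M\sigma)_i|}\Big)\Big]\le C_1^k .$$

Let $m_k(\sigma)$ be the $k$-th largest of the numbers $e^{8|(M\sigma)_i|}$. Summing over the $\binom Nk\le(eN/k)^k$ choices of $S$ we find $\E[1_{\mathcal E_M}\omega_M(m_k^k)]\le(eC_1N/k)^k$, and so
$$\E\big[1_{\mathcal E_M}\,\omega_M(m_k>e^3C_1N/k)\big]\le e^{-2k}.$$
The sum over $k>n$ is at most $e^{-2n}$. If $m_k\le e^3C_1N/k$ for all $k>n$, then $\sum_{k>n}\sqrt{m_k}\le2(e^3C_1)^{1/2}N$. We take $C_*=2(e^3C_1)^{1/2}$ and apply the Markov inequality. $\Box$

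\medskip
\noindent\textbf{Proof of Theorem \ref{thlower}}\newline
Let $n=\lfloor b^3\tau/(48K^3)\rfloor$, which is large. Consider the event where $\mathcal E_A$, $\mathcal E_B$ and the conclusion of Lemma \ref{triangles} hold, and where, for $M=A$ and $M=B$, the configurations that are not $n$-regular for $M$ have $\omega_M$-mass at most $e^{-n}$. Under any coupling its complement has probability at most
$$8e^{-N}+C/\tau^2+2e^{-n}\le Cp/N^3 .$$
From now on the disorder is fixed in this event, and $\Lambda=\Lambda(\omega_A,\omega_B)$.

If $\Lambda>n/16$ we are done, because $n\ge c\tau\ge c\sqrt{\alpha_0}N^2/p$. Suppose then that $\Lambda\le n/16$. Put $\Delta=A-B$ and $M_t=B+t\Delta$, and take $\frac14\le t\le\frac34$. By (\ref{holder}), each of the two irregular sets has $\omega_{M_t}$-mass at most $e^{n/8-n/4}\le1/4$. So with $\omega_{M_t}$-probability at least $1/2$ the configuration $\sigma$ is $n$-regular for both $A$ and $B$.

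For such a $\sigma$ let $w_i=e^{-2|(M_t\sigma)_i|}$. Since $w_i^{-2}\le e^{4|(A\sigma)_i|}+e^{4|(B\sigma)_i|}$, there is a set $\Gamma$, containing all but at most $2n$ sites, with
\be\label{weights}
\sum_{i\in\Gamma}w_i^{-2}\le2C_*N .
\ee
Let $A_\Gamma,B_\Gamma$ be the corresponding principal submatrices. Deleting the site $i$ from a symmetric matrix $M$ with zero diagonal lowers $\tr M^3$ by $3(M^3)_{ii}$, and does not increase the norm. Hence
$$\tr A_\Gamma^3-\tr B_\Gamma^3\ge b^3\tau/2-12K^3n\ge b^3\tau/4 .$$
The left side equals $\sum_{i,j\in\Gamma}\Delta_{ij}T_{ij}$, where $T=A_\Gamma^2+A_\Gamma B_\Gamma+B_\Gamma^2$. Every row and every column of $T$ has norm at most $3K^2$. Using $2/(w_iw_j)\le w_i^{-2}+w_j^{-2}$ and (\ref{weights}), we obtain
$$\sum_{i,j\in\Gamma}\frac{T_{ij}^2}{w_iw_j}\le18K^4C_*N.$$
The Cauchy-Schwarz inequality now gives
$$\sum_{i,j}\Delta_{ij}^2w_iw_j\ge\frac{(b^3\tau/4)^2}{18K^4C_*N}\ge c\,\frac{N^2}p .$$
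By Lemma \ref{curvature}, $\Var_{\omega_{M_t}}(\frac12\sigma\cdot\Delta\sigma)\ge cN^2/p$ for all $\frac14\le t\le\frac34$. Formula (\ref{Lvar}) ends the proof. $\Box$

\section{The coupling for analogical patterns}\label{gauss}

In the representation (\ref{repr}) the term $\epsilon|x|^2/2$ is of order $N^{3/2}/\sqrt p$, which is small only for $p\gg N^3$. But only its fluctuations affect the state. We show that these are smaller by a factor $\sqrt N$, at every temperature.

We use the Brascamp-Lieb inequality \cite{BL} in the following form. If a probability density $e^{-\mathcal V}$ on $\R^m$ satisfies $\nabla^2\mathcal V\ge\kappa I$ with $\kappa>0$, then $\Var f\le\kappa^{-1}\E|\nabla f|^2$ under this density.

\begin{proposition}\label{stability}
Fix $a\in\R^N$ and $0\le\gamma\le1/2$. Let $x=x(J,\sigma)$, $D=a\cdot x+\frac\gamma2|x|^2$, $\omega_t\propto\omega_{bJ}e^{tD}$ and $\langle\cdot\rangle_t=\E\,\omega_t(\cdot)$. Then for $0\le t\le1$
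\be\label{Vbound}
V(t)\equiv\langle D^2\rangle_t-\langle D\rangle_t^2\le16\big(|a|^2+(1+b^2)\gamma^2N\big).
\ee
Consequently $\E\Lambda(\omega_0,\omega_1)\le2\big(|a|^2+(1+b^2)\gamma^2N\big)$.
\end{proposition}
\Proof
Define $(\Pi g)_j=N^{-1/2}\sum_{i>j}g_{ij}$. The rows of $\Pi$ are orthogonal and have norm at most one, so $\|\Pi\|\le1$. With the gauge transformation $g^\sigma_{ij}=g_{ij}\sigma_i\sigma_j$ we have $x=\Pi g^\sigma$ and $\omega_t(\sigma)=e^{U_t(g^\sigma)}/Z_t(g)$, where
$$U_t(g)=b\sum_j(\Pi g)_j+t\,a\cdot\Pi g+\frac{t\gamma}2|\Pi g|^2,\qquad Z_t(g)=\sum_\sigma e^{U_t(g^\sigma)} .$$
Both $Z_t$ and the Gaussian measure are gauge invariant. Therefore, under $\langle\cdot\rangle_t$, the array $g^\sigma$ has density proportional to $e^{-\mathcal V}$, with
$$\mathcal V(g)=\frac12|g|^2-U_t(g)+\ln Z_t(g).$$
The function $U_t$ is convex, hence so is $\ln Z_t$. It follows that $\nabla^2\mathcal V\ge(1-t\gamma)I$.

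Now $D$ is a function of $g^\sigma$ alone, with gradient $\Pi^T(a+\gamma x)$. The Brascamp-Lieb inequality gives
$$V(t)\le\frac{u(t)}{1-t\gamma},\qquad u(t)\equiv\langle|a+\gamma x|^2\rangle_t=|a|^2+2\gamma\langle D\rangle_t .$$
Moreover
\be\label{split}
V(t)=\E\,\Var_{\omega_t}(D)+\Var\big(\omega_t(D)\big).
\ee
Thus $u'(t)=2\gamma\,\E\,\Var_{\omega_t}(D)\le2\gamma u(t)/(1-t\gamma)$. Integrating we get $u(t)\le u(0)(1-t\gamma)^{-2}$, and so $V(t)\le8u(0)$.

At $t=0$ the Brascamp-Lieb inequality shows that each $x_j$ has variance at most one. Gaussian integration by parts gives
$$\langle g_{ij}\sigma_i\sigma_j\rangle_0=\frac b{\sqrt N}\big(1-\E\,\omega_0(\sigma_i\sigma_j)^2\big),$$
so that $0\le\langle x_j\rangle_0\le b$. Hence $u(0)\le2|a|^2+2\gamma^2(1+b^2)N$, which proves (\ref{Vbound}). The last claim follows from (\ref{Lvar}) and (\ref{split}). $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thgauss}}\newline
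For $p\ge N$ we set $J_{ij}=X_{ij}$ for $i>j$. This is a coupling by Proposition \ref{triang}. For $p<N$ we take any coupling.

If $p<\max(1,4b^2)N$, the first equality in (\ref{Lvar}) gives $\Lambda\le\frac12bN(\|W\|+\|J\|)$. Then $\E\Lambda\le CN\le CN^2/p$, as required.

Let now $p\ge\max(1,4b^2)N$, so that $\beta\le1/2$. By (\ref{repr}), $\omega_{bW}$ is the state $\omega_1$ of Proposition \ref{stability}, with $\gamma=\beta$ and $a_j=b(d_j-1)$. The vector $a$ is independent of $J$, and
$$\E(d_j-1)^2\le\E(d_j^2-1)^2\le\frac2p+\frac{N^2}{p^2}.$$
Hence $\E|a|^2\le3b^2N^2/p$, while $\gamma^2N=b^2N^2/p$. Applying the Proposition conditionally on $a$ we obtain (\ref{upperL}), in the explicit form
$$\E\Lambda(\omega_{bW},\omega_{bJ})\le2b^2(4+b^2)\frac{N^2}p .$$

For the free energy, (\ref{repr}) gives
$$\ln Z(bW)-\ln Z(bJ)=F-\frac\beta2\|X\|_F^2,\qquad F=\ln\omega_0(e^D)=\int_0^1\omega_t(D)\,dt .$$
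We have $\Var\|X\|_F^2\le1$ and $\beta^2=b^2N/p$. By (\ref{split}), $\Var(F\,|\,a)\le\max_tV(t)$, whose expectation is at most $CN^2/p$.

It remains to bound the variance of $\E(F\,|\,a)$. This function of $a$ is Lipschitz with constant $\E\max_\sigma|x|$. For fixed $\sigma$ the $x_j$ are independent centered Gaussians of variance at most one, so
$$\E\max_\sigma|x|^2\le4\ln\sum_\sigma\E e^{|x|^2/4}\le4\ln(2^N2^{N/2})\le5N .$$
The norm of a standard Gaussian vector has variance at most one, so $\Var(a_j)\le b^2/p$. Therefore $\Var\,\E(F\,|\,a)\le5N\,\E|a-\E a|^2\le5b^2N^2/p$, and (\ref{upperF}) follows. $\Box$

\section{The coupling for digital patterns}\label{digital}

For digital patterns the array $X$ is discrete. We add to it a noise which is weak enough to leave the state almost unchanged, but strong enough to make the array Gaussian in total variation. Throughout this section
\be\label{delta}
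C_0=2500,\qquad\delta^2=16\,C_0N/p,\qquad v=1+\delta^2 .
\ee
We may assume that $p/N^2$ exceeds a large constant, since otherwise Theorem \ref{thdigital} follows from $\hel\le1$. In particular $v\le2$ and $\beta v\le1/2$.

\begin{lemma}\label{llt}
Let $1\le k\le N$, and let $u_1,\dots,u_p\in\R^k$ satisfy
\be\label{frame}
\sum_\mu u_\mu u_\mu^T=I,\qquad|u_\mu|^2\le\frac{2N}p,\qquad\sum_\mu(u_\mu\cdot\theta)^4\le\frac{C_0}p|\theta|^4\quad\text{for all }\theta\in\R^k .
\ee
Let $\eta_\mu$ be independent symmetric signs and $\zeta$ an independent standard Gaussian vector. Then the law of $\sum_\mu\eta_\mu u_\mu+\delta\zeta$ is within total variation distance $C(N/p+e^{-N})$ of $\mathcal N(0,vI)$.
\end{lemma}
\Proof
For $z=y+i\theta\in\mathbb C^k$ write $z_\mu=y_\mu+i\theta_\mu=u_\mu\cdot z$, where the product is bilinear. The Laplace transform of our vector is $e^{vz\cdot z/2}R(z)$, with
$$R(z)=\prod_\mu\cosh(z_\mu)\,e^{-z_\mu^2/2}.$$
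Let $f$ be its density and $\varphi$ the density of $\mathcal N(0,vI)$. Fourier inversion along $y+i\R^k$, at the point $vy$, gives
$$f(vy)=(2\pi)^{-k}\int e^{-v|y|^2/2-v|\theta|^2/2}R(y+i\theta)\,d\theta=\varphi(vy)\,\E_\theta R(y+i\theta),$$
where $\theta$ has law $\mathcal N(0,I/v)$. Let $y$ be independent of $\theta$ with the same law, and put $r^2=64N$. The total variation distance equals $\E_y(1-\E_\theta R)_+$, which is at most
\be\label{three}
2\,\PP(|y|>r)+\E\big[1_{|y|,|\theta|\le r}\,|R-1|\big]+\E\big[1_{|y|\le r<|\theta|}\,|R|\big].
\ee
The first term is at most $2e^{-r^2/4}2^{k/2}\le2e^{-N}$.

Consider the second term. For $|y|,|\theta|\le r$, the conditions (\ref{frame}) give $|z_\mu|\le1/2$ and $\sum_\mu|z_\mu|^4\le1$, because $p/N^2$ is large. Hence $R=e^\Psi$, with $|\Psi|\le1$ and
$$\Psi=-\frac1{12}\sum_\mu z_\mu^4+O\Big(\sum_\mu|z_\mu|^6\Big).$$
The $z_\mu$ are complex Gaussians with $\E z_\mu z_\nu=0$ and $\E z_\mu\bar z_\nu=(2/v)\,u_\mu\cdot u_\nu$. By the Wick rule and (\ref{frame}),
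$$\E\Big|\sum_\mu z_\mu^4\Big|^2=24\Big(\frac2v\Big)^4\sum_{\mu,\nu}(u_\mu\cdot u_\nu)^4\le C\frac{N^2}{p^2},\qquad\E\sum_\mu|z_\mu|^6\le C\frac{N^3}{p^2}\le C\frac Np .$$
Since $|R-1|\le2|\Psi|$, the second term is at most $CN/p$.

For the third term put $Q(\theta)=\sum_\mu\sin^2\theta_\mu$. When $|y|\le r$ we have $|y_\mu|\le1/2$, and so
$$|\cosh z_\mu|^2=\cosh^2y_\mu-\sin^2\theta_\mu\le\exp\Big(y_\mu^2-\frac12\sin^2\theta_\mu\Big).$$
Thus $|R|\le e^{|\theta|^2/2-Q(\theta)/4}$, and the third term is at most
\be\label{tail}
\Big(\frac v{2\pi}\Big)^{k/2}\int_{|\theta|>r}e^{-Q(\theta)/4-\delta^2|\theta|^2/2}\,d\theta .
\ee
Let $r_1^2=p/C_0$, so that $r_1>r$ and $\delta^2r_1^2=16N$. From $\sin^2t\ge t^2-t^4/3$ and (\ref{frame}) we get
\be\label{Qlow}
Q(\theta)\ge|\theta|^2/2\qquad\text{for }|\theta|\le r_1 .
\ee
So the region $r<|\theta|\le r_1$ contributes at most $e^{-r^2/16}(8v)^{k/2}\le e^{-N}$ to (\ref{tail}).

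To treat $|\theta|>r_1$, tile $\R^k$ by the closed cubes of the lattice $(r_1/\sqrt k)\mathbb Z^k$, which have diameter $r_1$. Let $\theta^*$ minimize $Q$ on a given cube. For $\theta$ in that cube, (\ref{Qlow}) and the subadditivity of $|\sin|$ give
$$\frac12|\theta-\theta^*|^2\le Q(\theta-\theta^*)\le2Q(\theta)+2Q(\theta^*)\le4Q(\theta).$$
Hence the integral of $e^{-Q/4}$ over any cube is at most $(32\pi)^{k/2}$. The sum over the cubes of the maximum of $e^{-\delta^2|\theta|^2/4}$ is at most $(2\sum_{m\ge0}e^{-4m^2})^k\le3^k$. The remaining factor $e^{-\delta^2|\theta|^2/4}$ is at most $e^{-4N}$ for $|\theta|>r_1$. So this region contributes at most $(16v)^{k/2}3^ke^{-4N}\le e^{-N}$. We have bounded all the terms of (\ref{three}). $\Box$

\begin{proposition}\label{smooth}
Let $X$ be the array (\ref{Xd}) for digital patterns. Let $G=(G_{ij})_{i>j}$ be independent of $\xi$, with independent $\mathcal N(0,1/N)$ entries. Then $(\xi,G)$ can be coupled with $J$ so that
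$$\PP\big(X_{ij}+\delta G_{ij}=\sqrt v\,J_{ij}\text{ for all }i>j\big)\ge1-C(N^2/p+e^{-cN}).$$
\end{proposition}
\Proof
Let $\mathcal G_k$ be the event that, for all $q\in\R^k$,
$$\Big|\sum_{i\le k}q_i\xi_i\Big|^2\ge\frac p2|q|^2,\qquad\Big\|\sum_{i\le k}q_i\xi_i\Big\|_{\ell^4}\le5p^{1/4}|q| .$$
Clearly $\mathcal G_N\subset\mathcal G_k$. We claim that $\PP(\mathcal G_N^c)\le Ce^{-N}$. The first condition follows from (\ref{norms}).

For the second, fix a unit vector $q$. The function $\xi\mapsto\|\xi^Tq\|_{\ell^4}$ is convex and $1$-Lipschitz, and its mean is at most $(3p)^{1/4}$. A convex $1$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ \cite[Theorem 6.10]{BLM}. We take $t=p^{1/4}$ and sum over a $\frac12$-net of the sphere with at most $5^N$ points. Passing from the net to the sphere costs a factor $2$, and $2(3^{1/4}+1)<5$. The claim follows because $\sqrt p/N$ is large.

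Let $u_\mu=(e_1^\mu,\dots,e_k^\mu)$, and let $L_k$ be the upper left $k\times k$ block of $L$. Then $\sum_\mu u_\mu u_\mu^T=I$ and $u_\mu=L_k^{-1}(\xi_1^\mu,\dots,\xi_k^\mu)$. On $\mathcal G_k$ we have $\|L_k^{-1}\|^2\le2/p$, and therefore (\ref{frame}) holds with $C_0=4\cdot5^4$.

The row $(L_{k+1,j})_{j\le k}$ equals $\sum_\mu\xi_{k+1}^\mu u_\mu$. So on $\mathcal G_k$, conditionally on the first $k$ rows of $\xi$ and $G$, Lemma \ref{llt} applies to the row $k+1$ of $\sqrt N(X+\delta G)$. We replace the rows by independent Gaussian ones, one at a time, starting from the last. This shows that the laws of $X+\delta G$ and $(\sqrt vJ_{ij})_{i>j}$ are within total variation distance $CN(N/p+e^{-N})$. A maximal coupling gives the result. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thdigital}}\newline
We use the coupling of Proposition \ref{smooth}. Denote by $\omega[X,d]$ the state proportional to $e^{b\Phi(X,d;\sigma)}$, and put $\bar d_j=(1-(j-1)/p)^{1/2}$. We estimate the four Hellinger distances along the chain
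$$\omega_{bW}=\omega[X,d],\quad\omega[X,\bar d],\quad\omega[X+\delta G,\bar d],\quad\omega[\sqrt vJ,\bar d],\quad\omega_{bJ}.$$
We will use that
\be\label{xmax}
\E\max_\sigma|x(X,\sigma)|^2\le N\,\E\|X\|_F^2\le N^2 .
\ee

For the first distance, $|\xi_j|^2=p$ gives $d_j^2=1-\xi_j\cdot P\xi_j/p$, where $P$ is the projection on the span of $e_1,\dots,e_{j-1}$. The variable $\xi_j\cdot P\xi_j$ has mean $j-1$ and variance at most $2N$. Since $\bar d_j\ge1/2$, we get $\E|d-\bar d|^2\le8N^2/p^2$. By (\ref{Lvar}), the distance is at most $b|d-\bar d|\max_\sigma|x|$. By (\ref{xmax}), its expectation is at most $CN^2/p$.

For the second distance, write $x=x(X,\sigma)$ and $x'=x(G,\sigma)$. The two exponents differ by
$$D=b\delta(\bar d+\epsilon x)\cdot x'+\frac{\beta\delta^2}2|x'|^2 .$$
For fixed $\xi$ and $\sigma$, the $x'_j$ are independent centered Gaussians of variance at most one. As $\beta\delta^2\le1/2$, Gaussian integration gives
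$$\E_GD\ge0,\qquad\E_Ge^D\le\exp\big(\beta\delta^2N+b^2\delta^2|\bar d+\epsilon x|^2\big).$$
The state $\omega=\omega[X,\bar d]$ does not depend on $G$. By (\ref{Lvar}) and the Jensen inequality, $2\Lambda\le\ln\omega(e^D)-\omega(D)$, and so $2\E_G\Lambda\le\ln\omega(\E_Ge^D)$. Using (\ref{delta}) and (\ref{xmax}),
$$2\,\E\Lambda\le\beta\delta^2N+2b^2\delta^2(N+\epsilon^2N^2)\le CN^2/p .$$
Thus the second distance has expectation at most $CN/\sqrt p$.

The third distance is at most one. By Proposition \ref{smooth} it vanishes outside an event of probability $C(N^2/p+e^{-cN})$.

For the fourth distance we apply Proposition \ref{stability}, with $a_j=b(\sqrt v\,\bar d_j-1)=O(N/p)$ and $\gamma=\beta v$. This gives $\E\Lambda\le CN^2/p$, and so the expected distance is at most $CN/\sqrt p$.

Since $N^2/p\le N/\sqrt p$, the triangle inequality ends the proof. $\Box$

\section{Conclusion}\label{concl}

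We have found the exact range in which the spin glass limit remarked in \cite{BG} holds for the Boltzmann states. In zero field and at any fixed positive rescaled temperature, a network with analogical or digital patterns can be coupled to an SK model, with vanishing total variation distance between the states, precisely when $p\gg N^2$. For $s=o(N)$ replicas the condition is $p\gg sN^2$. The obstruction is the excess of unfrustrated triangles produced by the Hebb rule, which cannot be removed by changing the temperature of the spin glass.

Our lower bound concerns the states at given disorder. The laws of the replicas averaged over the disorder inherit the upper bounds, but they may agree with fewer patterns. Likewise, we do not claim that the free energy estimate (\ref{upperF}) is optimal. It would be interesting to compute the limit of $\mathcal D_{N,1}$ when $p/N^2$ tends to a positive constant. It is also open whether the same threshold holds as $b\to\infty$ with $N$, where our constants deteriorate.

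\end{document}
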